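# A Short Proof of the Grouping Effect of Trace Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theory of Correlation Adaptive Subspace Segmentation (CASS), due to Lu, Feng, Lin and Yan. Its main theorem is the grouping effect: under trace Lasso regularization, two data points that approach each other receive coefficients that approach each other. Earlier proofs rely on perturbation estimates for singular values, either directly or through a uniqueness theorem.

We derive the grouping effect from one identity, which expresses the symmetry of a matrix in the optimality condition. The proof gives more than convergence. The difference of two coefficients is bounded linearly in the distance between the two data points, independently of all other columns. The same optimality condition also gives the block sparse property of CASS.

## 1. Introduction

Subspace segmentation asks for a partition of data $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ according to the subspaces that generated them. CASS [1] builds its affinities by representing a point $y\in\mathbb R^d$ through the columns of $X$, with the trace Lasso [2]
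$$\Omega(w)=\|X\,\mathrm{Diag}(w)\|_*$$
as the regularizer. For clean and noisy data, respectively, it solves
$$\min_w\ \Omega(w)\quad\text{s.t.}\quad y=Xw,\tag{1}$$
$$\min_w\ \tfrac12\|y-Xw\|_2^2+\lambda\,\Omega(w),\qquad\lambda>0.\tag{2}$$
The property that separates CASS from $\ell^1$-based methods is the following.

**Definition 1 (Grouping effect).** Problem (2) has the grouping effect if, for fixed $y$ and $\lambda$, its optimal solutions satisfy $w_i-w_j\to0$ whenever $x_i\to x_j\neq0$.

Theorem 3 of [1] asserts this property, and it is the theorem we reprove. The condition $x_j\ne0$ is implicit there, since the coefficient of a zero column is arbitrary.

### 1.1. Summary of notations

The matrix $\mathrm{Diag}(w)$ is diagonal with entries $w_l$. For vectors, $\|\cdot\|_p$ is the $\ell^p$-norm. For matrices, $\|\cdot\|_*$ is the sum of the singular values and $\|\cdot\|_2$ is the largest one. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\partial f$ for the subdifferential of a convex function $f$. Subspaces $\mathcal S_1,\dots,\mathcal S_k$ are independent if their sum is direct.

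### 1.2. Related work

For the elastic net [3] and Least Squares Regression (LSR) [4, Theorem 7], the grouping effect is proved by subtracting the optimality equations of two coordinates. This is short and gives a linear bound. However, it uses a separable quadratic penalty, whereas trace Lasso is nonsmooth and couples all coordinates.

Lu et al. prove their theorem in the supplement to [1]. They replace the coefficients of nearby columns by their mean and estimate the change in the objective. This takes auxiliary inequalities on nuclear norms and on square roots of eigenvalues, and it gives a bound of square-root order. Li et al. [5] use an argument of this kind for a related model.

Hu et al. [6] deduce grouping from continuity, permutation invariance and uniqueness of the solution. That deduction is brief, but it gives no rate and moves the difficulty into uniqueness. For trace Lasso, uniqueness is Proposition 1 of Grave et al. [2], whose proof rests on a second-order expansion of the nuclear norm obtained by contour integration. (The details of the proofs in the supplement to [1], in [6], and of this proposition are described from memory. Nothing below depends on them.)

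We return to the strategy of [3, 4] and compare two optimality equations. The structure of nuclear norm subgradients that we use is classical [7], and we rederive the part we need. The step we believe to be new is identity (8), which makes the comparison work for trace Lasso.

### 1.3. Contributions

- We prove the grouping effect from the first-order optimality condition alone (Lemma 1 and Theorem 2). No singular value perturbation, uniqueness theorem or compactness argument is used.
- The resulting bound is explicit and linear in $\|x_i-x_j\|_2$, which is the best possible order.
- Lemma 1 also gives short proofs of block sparsity and of uniqueness. Neither is needed for Theorem 2.

## 2. Analysis of CASS by Its Optimality Condition

We use two textbook facts.

1. The subgradients of $\|\cdot\|_*$ at $M$ are the matrices $G$ with $\|G\|_2\le1$ and $\mathrm{tr}(G^TM)=\|M\|_*$. This is the duality of the two norms.
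2. For finite convex $f,h$ and linear $A$, we have $\partial(f+h)=\partial f+\partial h$ and $\partial(f\circ A)(w)=A^T\partial f(Aw)$. At a minimizer of $f$ over an affine set, some subgradient is normal to that set [8, Theorems 23.8, 23.9 and 27.4].

By the second fact, every solution $w$ of (1) or (2) satisfies
$$X^Tu\in\partial\Omega(w)\tag{3}$$
for some $u\in\mathbb R^d$. For (1), $u$ is a Lagrange multiplier. For (2), $u=(y-Xw)/\lambda$.

**Lemma 1.** *If (3) holds, there are a symmetric matrix $H\succeq0$ and vectors $g_1,\dots,g_n$ with $\|g_l\|_2\le1$ such that, for every $l$,*
$$Hg_l=w_lx_l,\qquad x_l^Tg_l=x_l^Tu.\tag{4}$$
*Moreover,*
$$w_l^2\|x_l\|_2^2\le\Omega(w)\,w_l\,x_l^Tu.\tag{5}$$

*Proof.* Let $M=X\,\mathrm{Diag}(w)$. By the chain rule, some subgradient $G=[g_1,\dots,g_n]$ of $\|\cdot\|_*$ at $M$ satisfies $x_l^Tg_l=x_l^Tu$ for all $l$. Its columns have length at most $\|G\|_2\le1$.

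Take a singular value decomposition $M=\sum_t\sigma_tp_tq_t^T$ with $\sigma_t>0$, and put $H=\sum_t\sigma_tp_tp_t^T$. We have
$$\sum_t\sigma_t\,q_t^TG^Tp_t=\mathrm{tr}(G^TM)=\sum_t\sigma_t .$$
Since $\|G^Tp_t\|_2\le1$, this forces $G^Tp_t=q_t$ for every $t$. Hence $HG=M$, which proves (4).

The eigenvalues of $H$ lie in $[0,\Omega(w)]$, so $g_l^TH^2g_l\le\Omega(w)\,g_l^THg_l$. By (4), this is (5). $\blacksquare$

### 2.1. CASS with clean data

Inequality (5) gives the block sparse property [1, Theorem 2] directly. The first step below is the standard use of independence, as in [1]. The second replaces the Enforced Block Sparse conditions and the strict monotonicity lemma quoted there.

**Theorem 1.** *Let $X=[X_1,\dots,X_k]\Gamma$, where $\Gamma$ is a permutation matrix, the columns of $X_j$ are nonzero vectors in $\mathcal S_j$, and $\mathcal S_1,\dots,\mathcal S_k$ are independent. Let $0\ne y\in\mathcal S_i$, and let $w=\Gamma^{-1}[z_1;\dots;z_k]$ solve (1). Then $z_i\neq0$ and $z_j=0$ for all $j\ne i$. Furthermore, $z_i$ minimizes $\|X_i\mathrm{Diag}(z)\|_*$ subject to $y=X_iz$.*

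*Proof.* Let $K$ index the columns outside $X_i$. The vector $\sum_{l\in K}w_lx_l=y-X_iz_i$ lies in both $\sum_{j\ne i}\mathcal S_j$ and $\mathcal S_i$, so it is zero. Summing (5) over $K$ gives
$$\sum_{l\in K}w_l^2\|x_l\|_2^2\le\Omega(w)\,u^T\sum_{l\in K}w_lx_l=0 .$$
Thus $w$ vanishes on $K$, and $X_iz_i=y\neq0$. Finally, any $z$ with $X_iz=y$, padded with zeros, is feasible for (1) with objective value $\|X_i\mathrm{Diag}(z)\|_*$. So $z_i$ is optimal. $\blacksquare$

### 2.2. CASS with noisy data

Let $w$ solve (2), and let $u=(y-Xw)/\lambda$. The objective value at $w$ is at most the value $\frac12\|y\|_2^2$ at zero. Therefore
$$\|u\|_2\le\frac{\|y\|_2}{\lambda},\qquad\Omega(w)\le\frac{\|y\|_2^2}{2\lambda}.\tag{6}$$

### 2.3. The grouping effect

**Theorem 2.** *Let $y\in\mathbb R^d$, $X\in\mathbb R^{d\times n}$ and $\lambda>0$, and let $w$ be any solution of (2). If $m=\min(\|x_i\|_2,\|x_j\|_2)>0$, then*
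$$|w_i-w_j|\le\frac{C}{m^2}\,\|x_i-x_j\|_2,\qquad C=\frac{\|y\|_2^2}{2\lambda}\Big(\frac{\|y\|_2}{\lambda}+2\Big).\tag{7}$$
*In particular, $w_i-w_j\to0$ as $x_i\to x_j\neq0$, however the other columns vary.*

*Proof.* We may assume that $|w_i|\ge|w_j|$ and $w_i\ne0$, so that $\Omega(w)>0$. Since $H$ is symmetric, (4) gives
$$w_i\,x_i^Tg_j=g_i^THg_j=w_j\,x_j^Tg_i .$$
It follows that
$$(w_i-w_j)\,x_i^Tu=(x_i-x_j)^T\big(w_iu-w_ig_j-w_jg_i\big).\tag{8}$$
Indeed, the right side expands to
$$\big(w_ix_i^Tu-w_jx_i^Tg_i\big)+w_ix_j^T(g_j-u)+\big(w_jx_j^Tg_i-w_ix_i^Tg_j\big).$$
By (4), the first term equals the left side of (8) and the second is zero. The third is zero by symmetry.

Now $|x_i^Tu|\ge|w_i|\,m^2/\Omega(w)$ by (5). The right side of (8) has absolute value at most $|w_i|\,(\|u\|_2+2)\,\|x_i-x_j\|_2$. Cancelling $|w_i|$ gives
$$|w_i-w_j|\le\frac{\Omega(w)\,(\|u\|_2+2)}{m^2}\,\|x_i-x_j\|_2,\tag{9}$$
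and (6) yields (7). $\blacksquare$

This completes the proof of the main theorem. For normalized columns with correlation $r=x_i^Tx_j$, the bound reads $|w_i-w_j|\le C\sqrt{2(1-r)}$, which is the form known for LSR [4].

### 2.4. Further consequences

**Groups of points.** Let $K$ index columns of length at least $m>0$, and let $\bar w$ and $\bar x$ be the means over $K$. Squaring (7) and summing over all pairs in $K$ gives
$$\sum_{l\in K}(w_l-\bar w)^2\le\frac{C^2}{m^4}\sum_{l\in K}\|x_l-\bar x\|_2^2 .$$

**Gross corruptions.** Inequality (9) uses only (3). It therefore applies to the model $\min_w\|y-Xw\|_1+\lambda\Omega(w)$, also proposed in [1]. There (3) holds with $\|u\|_\infty\le1/\lambda$, and $\Omega(w)\le\|y\|_1/\lambda$. So every solution satisfies (7) with $C=\frac{\|y\|_1}{\lambda}\big(\frac{\sqrt d}{\lambda}+2\big)$.

**Uniqueness.** Theorem 2 covers all solutions, while [1] speaks of *the* solution. That wording is justified by [2, Proposition 1], and for problem (2) Lemma 1 proves this as well.

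**Proposition 1.** *If no column of $X$ is zero, then (2) has exactly one solution.*

*Proof.* A solution exists because $\Omega$ is a norm. Let $w,w'$ be solutions and put $v=w-w'$. Strict convexity of the loss in $Xw$ gives $Xv=0$, and hence $\Omega(w')=\Omega(w)$. The matrix $G$ chosen for $w$ satisfies
$$\mathrm{tr}\big(G^TX\,\mathrm{Diag}(w')\big)=u^TXw'=u^TXw=\Omega(w)=\Omega(w').$$
So Lemma 1 applies to $w'$ with the same $u$ and $G$. Subtracting the symmetry relations for $w$ and $w'$ gives $v_ix_i^Tg_j=v_jx_j^Tg_i$ for all $i,j$.

Let $K=\{l:v_l\neq0\}$ and $h=\sum_{j\in K}g_j$. Summing over $j\in K$ gives $v_ix_i^Th=(Xv)^Tg_i=0$, so $x_i^Th=0$ for $i\in K$. Since $Hh=\sum_{l\in K}w_lx_l$, we get $h^THh=0$, and therefore $Hh=0$. Summing (5) over $K$ now shows that $w$ vanishes on $K$. The same holds for $w'$, so $v=0$. $\blacksquare$

Suppose now that $X$ converges to a matrix with nonzero columns whose $i$-th and $j$-th columns agree. The solutions stay bounded by (6), since $|w_l|\,\|x_l\|_2\le\Omega(w)$. Each of their limit points solves the limiting problem. By Proposition 1 and Theorem 2, $w_i$ and $w_j$ both converge, and their limits are equal.

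## 3. Examples

Two examples show that the dependence on the data points in (7) has the right form.

**The linear order is optimal.** Take $d=1$, $X=[1+\varepsilon,\ 1]$ with $\varepsilon>0$, and $y=2+\lambda/\sqrt2$. In the variables $a=(1+\varepsilon)w_1$ and $b=w_2$, the objective is
$$\tfrac12(y-a-b)^2+\lambda\sqrt{a^2+b^2}.$$
It is convex, and its gradient vanishes at $a=b=1$. Thus $|w_1-w_2|=\varepsilon/(1+\varepsilon)$, while $|x_1-x_2|=\varepsilon$ and $m=1$.

**The factor $m^{-2}$ is needed.** Take $X=\varepsilon I\in\mathbb R^{2\times2}$, $y=(2,0)^T$ and $\lambda=1$. Then $\Omega(w)=\varepsilon\|w\|_1$, and the solution is $w=(1/\varepsilon,0)^T$. Here $m=\varepsilon$ and
$$|w_1-w_2|=\frac{\|x_1-x_2\|_2}{\sqrt2\,m^2}.$$
In particular, grouping can fail when both points tend to zero.

## 4. Conclusions and Future Work

At an optimum of CASS, a single positive semidefinite matrix maps each subgradient column $g_l$ to $w_lx_l$. Its positivity gives (5), and with it block sparsity. Its symmetry gives (8), which together with (5) proves the grouping effect at the optimal linear order. We have not optimized the dependence of $C$ on $\|y\|_2$ and $\lambda$. It would also be useful to know whether (5) yields good bounds on the between-cluster coefficients for noisy data.
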